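# Exact frequency recovery from sketched sequence data: statistical and computational thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A count-min sketch is normally decoded from the counters of the queried symbol. When the symbols are the overlapping $k$-mers of long strings, a decoder can also read the counters of every possible continuation of the query. We determine when this gives the exact frequency, for estimators that must return zero on absent $k$-mers. We assume a fixed number $M$ of fully random hash functions, a width $J$ proportional to the number of distinct $k$-mers, and $\log J\ll k\ll\sqrt J$. The strings are much longer than $k$ and have no long repeats. Each has its own abundance, and the abundances may follow a power law.

There are two sharp thresholds. For an alphabet of size $q$, frequency $a$ is recovered by a prior-free local search if $MD_a>\log q$, where $D_a$ is an explicit relative entropy. If $MD_a<\log q$ and the strings are random, recovery needs exponentially many hash evaluations in $k$. With unlimited computation, the recoverable frequencies are instead determined by a submodular minimization problem. When all abundances are equal, the memory requirements at the two thresholds can differ by an arbitrarily large factor.

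## 1 Introduction

### 1.1 Background and motivation

The count-min sketch (CMS) of Cormode and Muthukrishnan (2005) stores a data set in $M$ rows of $J$ counters. Statistical work on the CMS tries to improve its frequency estimates by modeling the data. Bayesian nonparametric (BNP) methods place a prior on the distribution of the symbols (Cai et al., 2018; Dolera et al., 2023; Beraha et al., 2023a). Beraha et al. (2023b) give scalable smoothed versions of these methods. They argue that informative estimates need prior assumptions and that exact Bayesian inference is usually too expensive.

These models treat symbols as unrelated labels. Yet both real data sets of Beraha et al. (2023b), English bigrams and viral 16-mers, come from sliding a window along a text, and counting $k$-mers is a major use of the CMS (Zhang et al., 2014). In such data, neighboring symbols often have similar frequencies, and they are hashed independently. If the continuation of the query were known, each further letter would supply $M$ new measurements. The continuation is unknown, however, and each letter has $q$ possible values.

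This trade-off gives precise form to three questions raised by their work. Which frequencies does the sketch determine? Is a prior needed to find them? Is the cost of optimal inference intrinsic?

### 1.2 Problem statement

Let $\Sigma$ be an alphabet with $q\ge2$ letters. A data set $\mathcal D$ consists of strings $S_1,\dots,S_K$ with integer abundances $a_1,\dots,a_K\ge1$. The string $S_i$ has $L_i+k-1$ letters, so it contains $L_i$ windows of length $k$, which we call *sites*. There are $N=\sum_iL_i$ sites. A site $\sigma$ carries a $k$-mer $X_\sigma\in\Sigma^k$ and the abundance $a_\sigma$ of its string.

Let $h=(h_1,\dots,h_M)$ consist of independent, uniformly random functions $\Sigma^k\to[J]$, independent of the data. The sketch and the frequency of a $k$-mer $x$ are
$$
C_{m,j}=\sum_\sigma a_\sigma I[h_m(X_\sigma)=j],\qquad f_x=\sum_\sigma a_\sigma I[X_\sigma=x].
$$
We write $C_m(x)=C_{m,h_m(x)}$. An estimator $\hat f$, possibly randomized, receives the whole table $\mathbf C$ and a query $X$. It may evaluate $h$ at adaptively chosen $k$-mers. It has no list of the $k$-mers in the data.

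### 1.3 Related works

The BNP and smoothed estimators evaluate $h$ only at the query. So do the estimators of Ting (2018), from whom we take the idea of learning the collision noise from the histogram of the counters. Lu et al. (2007) recover exact counts from shared counters, but they use the list of symbols.

Using overlaps to correct a hashed structure is an established idea in bioinformatics. It appears for Bloom filters in Chikhi and Rizk (2013) and Pellow et al. (2017), and for approximate counts in Pandey et al. (2017) and Robidou and Peterlongo (2023). To our knowledge, no sharp threshold for frequency recovery is known in this setting. Levick and Shomorony (2023) study the limits of reconstructing strings from their unhashed $k$-mers.

Two lines of work are mathematically closest. First, Arias-Castro et al. (2008) and Berger and Peres (2013) study the detection of a path in a tree with independent labels. Berger and Peres show that it is governed by a comparison between a relative entropy and the logarithm of the branching number. Our first threshold has their form. Their lower bound does not apply to a sketch, whose counters are shared by all $k$-mers. Indeed, we show that for a sketch their criterion marks a computational limit, and that the statistical limit lies beyond it.

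Second, Motahari and Khandani (2011) describe the decodable users of a multiple-access channel by submodular minimization. Our second threshold has that form. Here, however, all strings share one codebook, may be unbounded in number, and can be matched in pieces. Our converse also concerns a single query rather than a whole message. The proofs draw on the size-biasing method of Lyons et al. (1995) and on the idea of channel resolvability (Han and Verdú, 1993).

### 1.4 Main contributions

Under Assumptions A1 and A2 below, we prove the following.

1. If $MD_a>\log q$, a prior-free estimator returns frequency $a$ exactly, with asymptotic error probability at most $\delta$. It uses $\mathrm{poly}(1/\delta)$ hash evaluations, and the sketch size does not depend on $\delta$ (Theorem 2). For estimators that hash only the query, the size must grow like $\log(1/\delta)$ (Proposition 1).
2. If $MD_a<\log q$, then $e^{ck}$ hash evaluations do not suffice, for some $c>0$ (Theorem 3). No complexity conjecture is used.
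3. With unlimited computation, the recoverable frequencies are those outside the minimizer of an explicit set function, whenever that minimizer is unique (Theorem 4).

The positive results hold for arbitrary repeat-free strings. The negative results hold for uniformly random strings, even if the estimator knows all lengths and abundances.

### 1.5 Organization of the paper

Section 2 gives the assumptions and a benchmark for existing estimators. Sections 3 and 4 state the two thresholds, Section 5 gives examples, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Preliminary results

### 2.1 Statistical framework

Logarithms are natural. Limits are taken as $J\to\infty$ with $q$ and $M$ fixed. Let $N_a$ be the number of sites of abundance $a$, and put $\nu_J(a)=N_a/J$. We assume throughout:

- **A1.** $\nu_J(a)\to\nu(a)$ for every $a\ge1$, with $\nu\neq0$, and $\sup_J\sum_aa^\gamma\nu_J(a)<\infty$ for some $\gamma\in(0,1]$.
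- **A2.** $k/\log J\to\infty$, $k=o(\sqrt J)$ and $\min_iL_i/k\to\infty$.

By A1, $\nu_J\to\nu$ in $\ell_1$ and $N/J\to\lambda:=\sum_a\nu(a)$. The load $\lambda$ may be any positive constant, and the number of strings may be bounded or unbounded.

Put $\kappa=\lfloor k/3\rfloor$. Strings are *repeat-free* if no word of length $\kappa$ occurs at two different places in them. By *random strings* we mean strings of the given lengths with independent uniform letters. They are repeat-free with probability at least $1-(2N)^2q^{-\kappa}\to1$.

For $a\ge1$, let $\Pr_a$ denote probability when $X$ is the $k$-mer at a uniformly chosen site of abundance $a$. Under $\Pr_0$, the query is uniform on $\Sigma^k$ and independent of everything else, so it is absent from the data with probability tending to one.

An estimator **recovers** $a$ if $\Pr_a[\hat f=a]\to1$ and $\Pr_0[\hat f=0]\to1$. We call $a$ **undetectable** for a class of estimators if, within that class,
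$$
\Pr\nolimits_0[\hat f=0]\to1\quad\Longrightarrow\quad\Pr\nolimits_a[\hat f=0]\to1 .
$$

For a finite measure $\rho$ on $\{1,2,\dots\}$, write $|\rho|$ for its mass. Let $Z_\rho=\sum_aa\,\xi_a$, where the $\xi_a\sim\mathrm{Poisson}(\rho(a))$ are independent. Write $g_\rho$ for the mass function of $Z_\rho$ and $H(\rho)$ for its entropy. The limiting law of a counter is that of $Z=Z_\nu$, with mass function $g=g_\nu$. For $\nu(a)>0$, define
$$
w_a(c)=\frac{g(c-a)}{g(c)},\qquad D_a=\sum_cg(c-a)\log w_a(c).
$$
Thus $D_a$ is the relative entropy of $a+Z$ with respect to $Z$. Since $E[\xi_aI(Z=c)]=\nu(a)g(c-a)$, we have $w_a(Z)=E[\xi_a\mid Z]/\nu(a)$. Also $E[1/w_a(a+Z)]\le\Pr[Z\ge a]$. Jensen's inequality therefore gives
$$
E\,w_a(Z)^2\le1+\frac1{\nu(a)},\qquad-\log\Pr[Z\ge a]\le D_a\le\log\Big(1+\frac1{\nu(a)}\Big).\tag{1}
$$

### 2.2 The limitations of hashing only the query

**Proposition 1.** *Suppose the strings are random, $\nu(a)>0$, and $\hat f$ evaluates $h$ only at $X$. Then*
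$$
\Pr\nolimits_a[\hat f\ne0]^2\le e^{M/\nu(a)}\Pr\nolimits_0[\hat f\ne0]+o(1).
$$

The proof is in Appendix A. The proposition covers the CMS estimator. It also covers the BNP and smoothed estimators, with any rule for combining rows and with parameters fixed or fitted from the sketch. None of these recovers any such $a$. To make both error probabilities at most $\delta$, they need at least $\log((1-\delta)^2/\delta)$ counters per site of abundance $a$.

## 3 Efficient frequency recovery

### 3.1 The path estimator

Let $\hat g_m(c)$ be the fraction of counters in row $m$ that equal $c$. A *path* is a sequence $y=(y_1,\dots,y_\ell)$ with $y_1=X$, in which each $k$-mer arises from the previous one by dropping its first letter and appending a letter. For $b\ge1$, set
$$
\Lambda_b(y)=\prod_{t=1}^\ell\prod_{m=1}^M\frac{\hat g_m(C_m(y_t)-b)}{\hat g_m(C_m(y_t))}.
$$
Given a margin $\eta>0$, the *path estimator* is
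$$
\hat f_{\ell,\eta}=\max\{b\ge1:\ \Lambda_b(y)\ge(qe^\eta)^\ell\text{ for some path }y\},
$$
with $\max\emptyset=0$. It evaluates $h$ at fewer than $q^\ell$ points and does not use $\nu$.

**Theorem 2.** *Assume A1 and A2, and let the strings be arbitrary and repeat-free. For each $\eta>0$ there are $A,c,a_0>0$, depending only on $(\nu,q,M,\eta)$, such that for every fixed $\ell$,*
$$
\limsup_{J\to\infty}\ \sup_a\ \Pr\nolimits_a[\hat f_{\ell,\eta}\ne a]\le Ae^{-c\ell}.
$$
*The supremum is over $a=0$ and over the abundances $a$ present in the data for which either $a\ge a_0$, or $\nu(a)>0$ and $MD_a>\log q+\eta$.*

The proof is in Appendix B.1. If $MD_a>\log q$, then taking $\eta$ small and letting $\ell$ grow slowly enough recovers $a$. The number of hash evaluations can then grow arbitrarily slowly.

### 3.2 A matching lower bound

**Theorem 3.** *Assume A1 and A2, and let the strings be random. If $\nu(a)>0$ and $MD_a<\log q$, there is $c>0$ such that $a$ is undetectable for estimators that evaluate $h$ at no more than $e^{ck}$ points.*

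The proof is in Appendix C.3. By A2, $e^{ck}$ exceeds every polynomial in $J$. The estimator may read every counter, and its other computations are unrestricted.

## 4 Frequency recovery with unlimited computation

An unrestricted estimator can guess whole strings and subtract them from the sketch. For $U\subseteq\operatorname{supp}\nu$, let $\nu_U$ be the restriction of $\nu$ to $U$, and define
$$
\Phi(U)=MH(\nu_U)-|\nu_U|\log q .
$$
To interpret it, describe the sketch by spelling out the strings with abundance outside $U$ and coding the remainder as noise. This takes about $J(\lambda\log q+\Phi(U))$ nats. The minimum of $\Phi$ is attained, by Lemma 2 below.

**Theorem 4.** *Assume A1 and A2, and let $\nu(a)>0$.*

*(a) If no minimizer of $\Phi$ contains $a$, then $a$ is recovered for arbitrary repeat-free strings. One estimator, which uses no knowledge of $\nu$, the lengths or the abundances, does this for all such $a$.*

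*(b) If every minimizer of $\Phi$ contains $a$ and the strings are random, then $a$ is undetectable for the class of all estimators.*

The two parts are proved in Appendices B.2 and C.4.

Ties are exceptional. By Lemma 2, $\Phi$ is submodular, so the union of two minimizers is a minimizer. Non-uniqueness therefore gives two minimizers of different mass. This is a kink of $\min\Phi$, viewed as a concave function of the real parameter $\log q$, and there are at most countably many kinks.

If $a$ satisfies the conditions of both Theorem 3 and Theorem 4(a), the Bayes test between $\Pr_a$ and $\Pr_0$ for random strings has vanishing error. No procedure with polynomially many hash evaluations achieves this. In that regime the cost of optimal inference is intrinsic.

## 5 Examples

**Equal abundances.** Let $\nu=\lambda\delta_a$, as for a single genome. Write $H(\lambda)$ for the entropy of $\xi\sim\mathrm{Poisson}(\lambda)$. Then $D_a=E\log((\xi+1)/\lambda)=H'(\lambda)$. Apart from the cases of equality, the theorems give three phases for random strings.

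| Condition | Exact recovery |
|---|---|
| $\log q<MH'(\lambda)$ | achieved by the path estimator |
| $MH'(\lambda)<\log q<MH(\lambda)/\lambda$ | possible, but needs more than $e^{ck}$ hash evaluations |
| $MH(\lambda)/\lambda<\log q$ | impossible |

For DNA with one hash function, the thresholds are about $3.3$ and $1.1$ counters per distinct $k$-mer. At the first of these, the CMS estimate is wrong on about a quarter of the queries.

In general the sketch has $M/\lambda$ counters per $k$-mer. By (1), $H'(\lambda)<1/\lambda$, so efficient recovery needs more than $\log q$ counters per $k$-mer at every depth. Unrestricted recovery needs only $M/\lambda>\log q/H(\lambda)$, and $H(\lambda)\to\infty$ as $\lambda\to\infty$. The ratio of the two memory requirements is therefore unbounded.

**Power laws.** By (1) and Theorem 2, an abundance $a\in\operatorname{supp}\nu$ is efficiently recovered whenever
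$$
\Pr[Z\ge a]<q^{-1/M}.
$$
For DNA with one hash function, it suffices that fewer than a quarter of the counters reach $a$ in the limit.

Suppose further that $\sum_aa\,\nu(a)=\infty$. An example is $\nu(a)\asymp a^{-1-\alpha}$ with $0<\alpha<1$, the frequency spectrum of Pitman–Yor and normalized generalized Gamma samples. Draw the query with probability proportional to $f_x$. Its abundance is below $a_0$ with probability $\sum_{a<a_0}a\nu_J(a)/\sum_aa\nu_J(a)\to0$. By Theorem 2, the path estimator is then exact with probability at least $1-Ae^{-c\ell}-o(1)$. This holds with one hash function and at any fixed load.

## 6 Discussion

In this model, overlaps turn the sketch into an error-correcting code. No prior on the abundances is needed to reach either threshold, and knowing them does not move either threshold.

The model is idealized. Hashing is fully random rather than pairwise independent, the load is bounded, and frequencies are constant along each string. It does not cover the subsampled bigrams and 16-mers in the experiments of Beraha et al. (2023b). The lower bounds rely on the requirement that absent $k$-mers be reported as absent. Equality at either threshold is left open.

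Natural next steps are strings that share long segments, counts that fluctuate along a string, and non-uniform sources. For such sources we expect, but have not proved, that the entropy rate replaces $\log q$.

## Appendix A. Auxiliary results

For repeat-free strings, the bucket vectors $B_\sigma=h(X_\sigma)$ are independent and uniform on $[J]^M$, whatever the letters are. The table $\mathbf C$ is a function of $B=(B_\sigma)$. We write $p(\cdot)$ and $p(\cdot\mid\cdot)$ for mass functions under this law, and $B_R=(B_\sigma)_{\sigma\in R}$.

A *run* is a set of consecutive sites in one string. Let $s(R)$ be the number of maximal runs in $R$. At most $N^{2s}$ sets $R$ have $s(R)=s$.

We often use the following inequality. If $V,Y$ are discrete and $u(\cdot\,;y)$ is a mass function for each $y$, then
$$
E\left[\frac{u(V;Y)}{p(V\mid Y)}\right]\le1.\tag{2}
$$

**Lemma 1.** *Hash any fixed subset of the sites into one row. The numbers of sites of each abundance in a given bucket are jointly within total variation $N/J^2$ of independent Poisson variables with the same means. The average over buckets of a $[0,1]$-valued function of the bucket's content deviates from its mean by more than $t$ with probability at most $2e^{-t^2J^2/(2N)}$.*

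*Proof.* Couple each Bernoulli$(1/J)$ indicator with a Poisson$(1/J)$ variable. For the second claim, moving one site changes the average by at most $2/J$, so the bounded differences inequality applies. ∎

In particular, $\hat g_m\to g$ in $\ell_1$, in probability.

Extend $\Phi$ to the box $\mathcal B=\{\rho:0\le\rho\le\nu\}$ by $\Phi(\rho)=MH(\rho)-|\rho|\log q$.

**Lemma 2.** *(i) $H$ is finite and continuous for the norm $\|\rho\|=\sum_a|\rho(a)|\log(1+a)$.*

*(ii) For $\tau\ge0$, the increment $H(\rho+\tau)-H(\rho)$ is nonincreasing in $\rho$. In particular, $H$ is concave in each coordinate.*

*(iii) The minimum $\Phi_*$ over $\mathcal B$ is attained at some $\nu_U$. If no minimizing set contains $a$, then $\inf\{\Phi(\rho):\rho\in\mathcal B,\ \rho(a)\ge\delta\}>\Phi_*$ for every $\delta>0$.*

*Proof.* Compare the law of $Z_\rho$ given $Z_\rho\geq1$ with the mass function $1/(c(c+1))$, and use the subadditivity of $\log(1+c)$. This gives $H(\rho)\le H_2(e^{-|\rho|})+2\|\rho\|$, where $H_2$ is the binary entropy. Entropy is monotone and subadditive under independent sums, so $|H(\rho)-H(\rho')|\le H(\tau)$ with $\tau(a)=|\rho(a)-\rho'(a)|$. This proves (i).

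The increment in (ii) is the mutual information between $Z_\tau$ and $Z_\tau+Z_\rho$, with independent summands. It is nonincreasing in $\rho$ by data processing.

For (iii), A1 makes $\mathcal B$ compact in the norm of (i), and its set of vertices $\nu_U$ is closed. Let $\rho$ minimize $\Phi$ on $\mathcal B$. If $0<\rho(b)<\nu(b)$, concavity forces $\Phi$ to be constant in coordinate $b$, so we may raise $\rho(b)$ to $\nu(b)$. Doing so for each $b$ and passing to the limit shows that $\operatorname{supp}\rho$ is a minimizing set. The last claim follows by compactness. ∎

For two collections of strings $S,S'$, let $R(S,S')$ be the set of sites of $S$ whose $k$-mer occurs in $S'$. Put $\zeta=J^3q^{-k/3}$.

**Lemma 3.** *Fix repeat-free $S$. Let $S'$ be random strings of prescribed lengths with at most $J^3$ sites. Then*
$$
\Pr[S'\text{ repeat-free},\ R(S,S')=R]\le q^{-|R|}\zeta^{s(R)}.
$$
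*If $S'$ has the lengths of $S$ and is conditioned to agree with $S$ at a site $o$, the bound becomes $q^{1-|R|}\zeta^{s(R)-1}$.*

*Proof.* Suppose the event occurs. Consecutive $k$-mers of a run share at least $\kappa$ letters, so they are also consecutive in $S'$. A maximal run of $n$ sites therefore has a copy in $S'$ with $n+k-1$ letters.

Two such copies overlap in fewer than $\kappa$ letters. Otherwise they would share a word of length $\kappa$, which has only one location in $S$. Both runs would then be copied with the same shift, their union would spell a common substring, and they would lie in a single run.

Hence each copy has at least $n+k-1-2(\kappa-1)\ge n+k/3$ letters that belong to no other copy. Once the locations of the copies are chosen, in at most $J^3$ ways each, these letters are prescribed. This gives the first bound. In the conditioned case, the run through $o$ has a known location and prescribes $n-1$ free letters. The other runs are treated as before. ∎

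**Proof of Proposition 1.** Up to $o(1)$ in total variation, $X$ is uniform and independent of $(\mathbf C,h(X))$ under both laws, and under $\Pr_0$ the vector $h(X)$ is uniform and independent of $\mathbf C$. Let $n_{m,j}$ count the sites of abundance $a$ in bucket $j$ of row $m$. The likelihood ratio at $h(X)=(j_m)$ is $\prod_mJ\,E[n_{m,j_m}\mid\mathbf C]/N_a$. Its second moment under the null law is at most
$$
(J^2En_{1,1}^2/N_a^2)^M\le(1+J/N_a)^M\le e^{M/\nu_J(a)}.
$$
The Cauchy–Schwarz inequality finishes the proof. ∎

## Appendix B. Proofs of the recovery results

### B.1 Proof of Theorem 2

**Reduction to a tree.** Fix $\ell$. For $a\ge1$, the query site is followed by at least $\ell-1$ sites with probability tending to one. Call these $\ell$ sites the *true path*.

For large $J$, every node of the tree of paths begins with a $\kappa$-letter subword of $X$. Since the data are repeat-free, the nodes are distinct $k$-mers, and only those on the true path occur in the data. For $a=0$ the same holds with probability tending to one, with an empty true path.

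The sketch without the true path is independent of the values of $h$ on the tree. In each row these values are distinct with probability tending to one. By Lemma 1, we may therefore couple so that, with probability tending to one uniformly in $a$,
$$
C_m(x)=Z_{m,x}+a\,I[x\text{ is on the true path}]
$$
at all nodes $x$, where the $Z_{m,x}$ are independent with law $g$.

Since $EZ^\gamma\le\sum_aa^\gamma\nu(a)<\infty$, Hölder's inequality gives $\theta\in(0,1)$ with $G:=Eg(Z)^{-\theta}<\infty$. Choose $a_0$ so large that $\tau=\Pr[Z\ge a_0]$ satisfies
$$
q\tau^M\le\tfrac12,\qquad(qe^\eta)^\theta(G\tau^\theta)^M\le\tfrac12 .
$$
The bounds below hold up to $o(1)$ as $J\to\infty$.

**Underestimation.** It suffices that the true path pass the test with $b=a$.

If $a\ge a_0$, its score is at least $\frac12\prod g(Z_{m,x})/\tau$, with the product over its $M\ell$ counters. By Markov's inequality with exponent $-\theta$, it fails with probability at most $2^{1-\ell}$.

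If $1\le a<a_0$, its score is at least $\frac12\prod w_a(a+Z_{m,x})$. The variable $\log w_a(a+Z)$ has mean $D_a$, and $E[1/w_a(a+Z)]\le1$. As $MD_a>\log q+\eta$, Chernoff's bound makes failure exponentially unlikely in $\ell$. There are finitely many such $a$.

**Overestimation.** Suppose a path passes with some $b>a$. Then all its counters are at least $b$. Let $i$ be the number of its nodes on the true path, and fix a small $\varepsilon>0$.

- If $i>\varepsilon\ell$, the first $\lceil\varepsilon\ell\rceil$ true nodes all have $Z_{1,x}\ge1$. This has probability at most $(1-e^{-\lambda})^{\varepsilon\ell}$.
- If $i\le\varepsilon\ell$ and $b\ge a_0$, a union bound gives probability at most $\sum_{i\le\varepsilon\ell}(q\tau^M)^{\ell-i}\le2^{1-(1-\varepsilon)\ell}$.
- If $i\le\varepsilon\ell$ and $b<a_0$, then $\prod g(C_m(x)-b)/g(C_m(x))\ge\frac12(qe^\eta)^\ell$ along the path. When $a=0$, each factor has mean at most one, so some path does this with probability at most $2e^{-\eta\ell}$. When $a\ge1$, the event involves only the first $\lfloor\varepsilon\ell\rfloor$ true nodes. Changing the measure at these nodes and using Cauchy–Schwarz and (1) bounds its probability by $(2e^{-\eta\ell})^{1/2}(1+1/\nu(a))^{M\varepsilon\ell/2}$.

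The last case involves finitely many pairs $(a,b)$. For small $\varepsilon$, all three bounds decay exponentially in $\ell$. ∎

### B.2 Proof of Theorem 4(a)

**The estimator.** Define a mass function $\pi$ on data sets as follows. The number of strings is uniform on $\{0,\dots,J\}$. Independently, each string has a number of sites uniform on $[J^2]$, abundance $b$ with probability $1/(b(b+1))$, and uniform letters.

Let $\psi_1,\psi_2,\dots$ enumerate the mass functions
$$
(1-\varepsilon)\varphi(c)+\frac{\varepsilon}{(c+1)(c+2)},\qquad c\ge0,
$$
where $\varepsilon\in(0,1)$ is rational and $\varphi$ is a finitely supported mass function with rational values. Put $\Psi=\sum_i2^{-i}\psi_i^{\otimes MJ}$, a mass function on tables with nonnegative entries.

Write $\mathbf C(\mathcal D')$ for the sketch of a data set $\mathcal D'$ under $h$. Let $\hat{\mathcal D}$ maximize
$$
\operatorname{score}(\mathcal D')=\pi(\mathcal D')\,\Psi(\mathbf C-\mathbf C(\mathcal D'))
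$$
over repeat-free $\mathcal D'$. Put $\ell=\lceil\log J\rceil$. If $X$ begins a run of $\ell$ sites in $\hat{\mathcal D}$, output the smallest of their $M\ell$ counters. Otherwise output zero. Clearly $\Pr_0[\hat f\ne0]\le J^3q^{-k}\to0$.

**Step 1: a candidate with a high score.** Let $U$ minimize $\Phi$, and let $\mathcal D^*$ consist of the true strings with abundance outside $U$. By A1 and A2, the quantities $Kk$, $K\log J$ and $\sum_i\log(1+a_i)$ are all $o(J)$. Hence
$$
-\log\pi(\mathcal D^*)=J(\lambda-|\nu_U|)\log q+o(J).
$$

The residual $\mathbf C-\mathbf C(\mathcal D^*)$ is the sketch of the remaining strings. For fixed $i$, the average of $-\log\psi_i$ over its entries converges in probability to $-E\log\psi_i(Z_{\nu_U})$. This follows from Lemma 1, because $-\log\psi_i$ grows logarithmically and the entries have bounded $\gamma$-th moments. By dominated convergence, the infimum of these limits over $i$ is $H(\nu_U)$. So for every $\varepsilon>0$, with probability tending to one,
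$$
\operatorname{score}(\hat{\mathcal D})\ge\exp\{-J(\lambda\log q+\Phi_*+\varepsilon)\}.\tag{3}
$$

**Step 2: conditional probabilities of the sketch.** Put $s_0=J/\sqrt{k\log J}$. For a set $R$ of true sites, define $\rho_R\in\mathcal B$ by
$$
\rho_R(b)=\min\big\{\nu(b),\ \#\{\sigma\notin R:a_\sigma=b\}/J\big\}.
$$
Taking the minimum changes the measure by at most $\|\nu_J-\nu\|_1$ in $\ell_1$. In particular, $|R|/J=\lambda-|\rho_R|+o(1)$ uniformly in $R$. We claim that the event
$$
\mathcal E=\big\{p(\mathbf C\mid B_R)\le e^{-J(MH(\rho_R)-\varepsilon)}\text{ for all }R\text{ with }s(R)\le s_0\big\}
$$
has probability tending to one.

The left side is the probability of the observed contribution of the sites outside $R$. The rows of this contribution are independent and each is exchangeable. So a row has probability at most the reciprocal of its number of distinct rearrangements. Truncate its entries at a level $n$. The number of rearrangements is at least $(J+1)^{-n-1}e^{J\hat H}$, where $\hat H$ is the entropy of the empirical law of the truncated row.

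By Dini's theorem, the entropy of $\min(Z_\rho,n)$ converges to $H(\rho)$ uniformly on $\mathcal B$. Fix $n$ large. By Lemma 1, $\hat H\ge H(\rho_R)-\varepsilon/(2M)$ except with probability $e^{-\Omega(J)}$, uniformly in $R$. Only $e^{o(J)}$ sets have $s(R)\le s_0$, which proves the claim.

**Step 3: bad candidates.** Fix $\delta>0$. Call $R$ *bad* if $s(R)>s_0$, or if $R$ misses more than a fraction $\delta$ of the sites of abundance $a$. Call a repeat-free $\mathcal D'$ bad if $R=R(\mathcal D,\mathcal D')$ is bad.

Given $B$, the sketch $\mathbf C(\mathcal D')$ depends only on $B_R$ and on fresh uniform values of $h$. Thus $E[\Psi(\mathbf C-\mathbf C(\mathcal D'))\mid B]=u(\mathbf C;B_R)$ for a mass function $u(\cdot\,;B_R)$. By (2), $E[u(\mathbf C;B_R)I_{\mathcal E}]\le e^{-J(MH(\rho_R)-\varepsilon)}$ when $s(R)\le s_0$. It is always at most one.

By Lemma 2(iii), there is $\Delta>0$, independent of $\varepsilon$, such that for large $J$ every bad $R$ with $s(R)\le s_0$ has $\Phi(\rho_R)\ge\Phi_*+\Delta$. Lemma 3 now gives
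$$
E\Big[I_{\mathcal E}\sum_{\mathcal D'\text{ bad}}\operatorname{score}(\mathcal D')\Big]\le\sum_{s>s_0}(N^2\zeta)^s+e^{-J(\lambda\log q+\Phi_*+\Delta-\varepsilon-o(1))}\sum_{s\ge0}(N^2\zeta)^s .
$$
Here $N^2\zeta=e^{-\Omega(k)}$ and $ks_0/J\to\infty$, so the first sum is smaller than any exponential in $J$. Take $\varepsilon<\Delta/3$. By Markov's inequality and (3), $\hat{\mathcal D}$ is not bad with probability tending to one.

**Step 4: the query.** If $\hat{\mathcal D}$ is not bad, then all but a fraction $\delta+\ell s_0/N_a=\delta+o(1)$ of the sites of abundance $a$ begin $\ell$ consecutive sites of $R(\mathcal D,\hat{\mathcal D})$. Their $k$-mers are also consecutive in $\hat{\mathcal D}$. For such a query, the output is the smallest counter on the true path.

That counter is at least $a$. By the coupling in Appendix B.1, it exceeds $a$ with probability at most $(1-e^{-\lambda})^n+o(1)$, for every fixed $n$. Since $\delta$ and $n$ are arbitrary, $\Pr_a[\hat f=a]\to1$. ∎

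## Appendix C. Proofs of the lower bounds

The information that the sketch holds about a set $R$ of sites is measured by
$$
\iota(R)=\log\frac{p(\mathbf C\mid B_R)}{p(\mathbf C)}=\log\big(J^{M|R|}p(B_R\mid\mathbf C)\big).
$$
We first show that it grows more slowly than $|R|\log q$, the cost of guessing the corresponding letters.

### C.1 Two bounds on the information

**Lemma 4.** *Suppose $\nu(a)>0$ and $MD_a<\log q$. There is $\eta>0$ with the following property. If $W$ is a run of $o(\sqrt J)$ sites of abundance $a$, containing a site $o$, then*
$$
\max\{\iota(R)-(\log q-\eta)|R|:\ R\text{ a run},\ o\in R\subseteq W\}
$$
*is bounded above in probability.*

*Proof.* In row $m$, let $J_{m,c}$ count the counters equal to $c$. Let $N_{m,c}$ count the sites of abundance $a$ that fall in those counters. Let $\mathcal G$ be generated by $\mathbf C$ and all the $N_{m,c}$. For $J_{m,c}>0$, put
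$$
\hat w_m(c)=\frac{JN_{m,c}}{N_aJ_{m,c}},\qquad\Gamma_m(\theta)=\sum_c\hat g_m(c)\hat w_m(c)^{1+\theta}.
$$

By Lemma 1, $\hat w_m(c)\to w_a(c)$ in probability whenever $g(c)>0$. By convexity, $\Gamma_m(1)\le J\sum_jn_{m,j}^2/N_a^2$, where $n_{m,j}$ is as in the proof of Proposition 1. So $E\Gamma_m(1)\le1+J/N_a$. Hölder's inequality then controls the tails, and $\Gamma_m(\theta)\to Ew_a(Z)^{1+\theta}$ in probability for $0<\theta<1$. The logarithm of this limit vanishes at $\theta=0$ and has derivative $D_a$ there. We can therefore fix $\theta,\eta>0$ such that, with probability tending to one,
$$
\prod_m\Gamma_m(\theta)\le e^{\theta(\log q-3\eta)}.
$$

Let $v_{m,\sigma}$ be the value of the counter of site $\sigma$ in row $m$. Given $\mathcal G$, the rows are independent. In each row, $(v_{m,\sigma})_{\sigma\in W}$ is a sample without replacement from a population with $N_{m,c}$ copies of each $c$. Hoeffding (1963, Theorem 4) shows that the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. So $T_R=\prod_m\prod_{\sigma\in R}\hat w_m(v_{m,\sigma})$ satisfies $E[T_R^\theta\mid\mathcal G]\le\prod_m\Gamma_m(\theta)^{|R|}$. At most $n$ runs of length $n$ contain $o$. Hence, outside an event of probability $\sum_nne^{-\theta(A+\eta n)}+o(1)$, all these runs satisfy
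$$
\log T_R\le A+(\log q-2\eta)|R|.\tag{4}
$$

With probability tending to one, the sites of $W$ occupy distinct buckets in each row. Suppose they do. Fix a row, and let $n_c$ sites of $R$ have counter value $c$. Permuting buckets with equal counters preserves the conditional law given $\mathcal G$. So the observed buckets of $R$ in this row have conditional probability at most
$$
\frac1{(N_a)_{|R|}}\prod_c\frac{(N_{m,c})_{n_c}}{(J_{m,c})_{n_c}},
$$
where $(x)_n$ is the falling factorial. The bound $\int_0^y-\log(1-t)\,dt\le y^2$ on $[0,1]$ gives $(x)_n\ge x^ne^{-2n(n-1)/x}$ for $n\le x$. Thus $J^{|R|}$ times the last display is at most
$$
\exp\Big\{\frac{2|W|^2}{N_a}+2\sum_c\frac{n_c(n_c-1)}{J_{m,c}}\Big\}\prod_{\sigma\in R}\hat w_m(v_{m,\sigma}).
$$
The sum over $c$ is largest for $R=W$. Its conditional mean is then at most $|W|^2\Gamma_m(1)/J$, which tends to zero in probability. So, with probability tending to one, $J^{M|R|}p(B_R\mid\mathcal G)\le2T_R$ for all $R\subseteq W$.

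Finally, by (2), $p(B_R\mid\mathbf C)\le e^{A+\eta|R|}p(B_R\mid\mathcal G)$ for all runs through $o$, outside an event of probability $\sum_nne^{-A-\eta n}$. With (4) this gives $\iota(R)\le2A+\log2+(\log q-\eta)|R|$. The exceptional probabilities are small for large $A$. ∎

**Lemma 5.** *Suppose all abundances lie in a fixed finite set $U=\operatorname{supp}\nu$, and $\Phi(U)<\Phi(T)$ for every $T\subsetneq U$. Then $MD_a<\log q$ for all $a\in U$. Moreover, for some $\eta>0$, with probability tending to one,*
$$
\iota(R)\le(\log q-\eta)|R|+\tfrac1{10}s(R)\,k\log q\qquad\text{for all }R.\tag{5}
$$

*Proof.* **Mean information.** On the box $0\le\rho\le\nu_J$, consider
$$
M\{H(\nu_J)-H(\nu_J-\rho)\}-(\log q-2\eta)|\rho|.
$$
By Lemma 2 it is convex in each coordinate, so it is maximized at a vertex. It vanishes at $\rho=0$. At any other vertex it converges to $\Phi(U)-\Phi(T)+2\eta|\nu_{U\setminus T}|$ for some $T\subsetneq U$, which is negative for small $\eta$. Thus, for large $J$,
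$$
M\{H(\nu_J)-H(\nu_J-\rho)\}\le(\log q-2\eta)|\rho|,\tag{6}
$$
and the same holds with $\nu$ in place of $\nu_J$.

The difference $H(\nu)-H(\nu-t\delta_a)$ is the mutual information between $\xi\sim\mathrm{Poisson}(t)$ and $a\xi+Z_{\nu-t\delta_a}$. Keeping only the term $\xi=1$ bounds it below by $te^{-t}\,\mathrm{KL}(g_{\nu-t\delta_a}(\cdot-a)\,\|\,g)$. Divide by $t$ and let $t\to0$. Lower semicontinuity of relative entropy and (6) give $MD_a\le\log q-2\eta$.

**Exponential moments.** Let $R$ have $J\rho(b)$ sites of abundance $b$. For independent $Z'\sim g_{\nu_J-\rho}$ and $Z''\sim g_\rho$, put
$$
Y=\log\frac{g_{\nu_J-\rho}(Z')}{g_{\nu_J}(Z'+Z'')}.
$$
Then $EY=H(\nu_J)-H(\nu_J-\rho)$ and $Ee^{-Y}\le1$. We claim that $E[Y^2e^{Y_+/4}]=O(|\rho|)$, uniformly in $\rho$ and large $J$.

Suppose first that $\rho\le\nu_J/2$. The quantity $Ee^Y-1$ is the $\chi^2$ divergence of the law of $(Z'',Z'+Z'')$ from the product of its marginals. By data processing, it is at most the same divergence for the underlying vectors of Poisson counts. For a single abundance $b$, with $t=\rho(b)/\nu_J(b)$, one plus that divergence equals $1/(1-t)$. This follows from the identity $\sum_{j\ge0}\binom{i+j}jt^j(1-t)^i=1/(1-t)$. Therefore
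$$
Ee^Y\le\prod_{b\in U}\big(1-\rho(b)/\nu_J(b)\big)^{-1}=1+O(|\rho|).
$$
The claim follows because $y^2e^{y_+/4}=O(e^y+e^{-y}-2)$ on the real line.

Otherwise $|\rho|$ is bounded away from zero. Now $y^2e^{y_+/4}=O(e^{y/2}+e^{-y})$, and $Ee^{Y/2}\le\sum_cg_{\nu_J}(c)^{1/2}=O(1)$ because $U$ is finite. This proves the claim.

Taylor's formula gives $\log Ee^{\theta Y}\le\theta EY+O(\theta^2|\rho|)$ for $0<\theta\le1/4$. By (6), a small fixed $\theta$ satisfies
$$
(Ee^{\theta Y})^{MJ}\le e^{\theta(\log q-\eta)|R|}\qquad\text{for all }R.\tag{7}
$$

**Removing the Poisson approximation.** Split each counter into the contributions from outside $R$ and from $R$. These $MJ$ pairs have the law of independent copies of $(Z',Z'')$, conditioned on $2M|U|$ independent Poisson totals being equal to their integer means. The conditioning event has probability at least $1/Q$, where $Q=(e\sqrt N)^{2M|U|}$ is polynomial in $J$. Let $Y_{m,j}$ be the value of $Y$ at the actual pair.

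Outside an event of probability $1/J$, which does not depend on $R$, we have $p(\mathbf C)\ge J^{-1}\prod_{m,j}g_{\nu_J}(C_{m,j})$. Also $p(\mathbf C\mid B_R)$ is at most $Q$ times the product of $g_{\nu_J-\rho}$ over the contributions from outside $R$. Hence $\iota(R)\le\log(JQ)+\sum_{m,j}Y_{m,j}$. By (7),
$$
\Pr\Big[\sum_{m,j}Y_{m,j}>(\log q-\eta)|R|+t\Big]\le Qe^{-\theta t}.
$$
Take $t=s(R)k\log q/20$ and sum over nonempty $R$. Since $k/\log J\to\infty$, the sum $\sum_{s\ge1}N^{2s}Qq^{-\theta sk/20}$ tends to zero, and $\log(JQ)=o(k)$. As $\iota(\emptyset)=0$, this proves (5). ∎

### C.2 From information bounds to undetectability

Fix a site $o$ and put $r=\lfloor k/2\rfloor$. Let $V$ be either the set of all sites or the *window* of $2r+1$ sites centered at $o$.

Draw the letters $S$ covered by $V$ uniformly, conditioned to be repeat-free. Put $B_\sigma=h(X_\sigma)$ for $\sigma\in V$. Give every other site an independent uniform $B_\sigma$, and build $\mathbf C$ from $B$. Again $B$ is uniform and independent of $S$.

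Let $\mathsf P$ be the law of $(X_o,h,\mathbf C)$, and let $\mathsf Q$ be the product of its three marginals.

**Lemma 6.** *Suppose that, for some $\eta>0$, the maximum of $\iota(R)-(\log q-\eta)|R|$ over runs with $o\in R\subseteq V$ is bounded above in probability. If $V$ is the set of all sites, suppose also that (5) holds with probability tending to one. Then:*

*(i) Every sequence of randomized tests whose rejection probability tends to zero under $\mathsf Q$ has the same property under $\mathsf P$.*

*(ii) If $V$ is the window, let $\omega$ be the word of $r$ letters following $X_o$. With probability tending to one, the posterior mass of the true $\omega$ given $(X_o,h,\mathbf C)$ is at most $e^{-\eta r/2}$. The same holds for the $r$ letters preceding $X_o$.*

*(iii) If $V$ is the set of all sites, the law of $(h,\mathbf C)$ is within $o(1)$ in total variation of the product of its marginals.*

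*Proof.* Draw $S'$ from the conditional law of $S$ given $X_o$, independently of everything else. Write $E'$ for the average over $S'$. The likelihood ratio is
$$
\mathcal L=\frac{d\mathsf P}{d\mathsf Q}=\frac{E'[p_{S'}(\mathbf C\mid h)]}{p(\mathbf C)},
$$
where $p_{S'}(\cdot\mid h)$ is the law of the table when the letters are $S'$.

Given $(S,S',B)$, the function $h$ is uniform away from the $k$-mers of $S$. So the conditional mean of $p_{S'}(\mathbf C\mid h)$ is $u(\mathbf C;B_R)$, where $R=R(S,S')$ and $u(\cdot\,;B_R)$ is a mass function depending on $(S,S')$. Let $\mathcal E$ be an event determined by $B$, on which $\iota(R)\le t(R)$ for all possible overlaps $R$. Since $B$ is independent of $(S,S')$, inequality (2) yields
$$
E\left[\frac{p_{S'}(\mathbf C\mid h)}{p(\mathbf C)}I_{\mathcal E}\ \Big|\ S,S'\right]\le e^{t(R(S,S'))}.\tag{8}
$$

Take $t(R)=A+(\log q-\eta)|R|$ for single runs, and the bound in (5) for other sets. In the window case, only single runs through $o$ can occur. Indeed, every $k$-mer of the window shares at least $\kappa$ letters with $X_o$, which fixes its location in $S'$. In both cases, $\liminf_J\Pr[\mathcal E]\to1$ as $A\to\infty$.

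Let $\mathcal F$ be the event that unconditioned random letters agreeing with $X_o$ at $o$ are repeat-free with probability at least $1/2$. Then $\Pr[\mathcal F]\to1$. By (8) and the second bound in Lemma 3,
$$
E[\mathcal L\,I_{\mathcal E\cap\mathcal F}]\le2qe^A\sum_{n\ge1}ne^{-\eta n}+2q\sum_{s\ge2}N^{2s}\zeta^{s-1}q^{sk/10}.\tag{9}
$$
The terms of the last sum are at most $(N^4J^3q^{-2k/15})^{s-1}$, so that sum tends to zero. Hence $\mathcal L$ is bounded in $\mathsf P$-probability. Every test $\phi$ satisfies $E_{\mathsf P}\phi\le\mathsf P[\mathcal L>T]+TE_{\mathsf Q}\phi$ for all $T$, which proves (i).

For (ii), the posterior mass is $\mathcal L_\omega/\mathcal L$, where $\mathcal L_\omega$ is the part of $\mathcal L$ coming from those $S'$ with the true word $\omega$. Such $S'$ have $|R(S,S')|>r$. As in (9),
$$
E[\mathcal L_\omega I_{\mathcal E\cap\mathcal F}]\le2qe^A\sum_{n>r}ne^{-\eta n}.
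$$
Thus $\mathcal L_\omega\le e^{-3\eta r/4}$ with probability tending to one. Also $\mathsf P[\mathcal L<e^{-\eta r/4}]\le e^{-\eta r/4}$. This proves (ii).

For (iii), let $\mathcal L^\circ$ be the density of $(h,\mathbf C)$ with respect to the product of its marginals. Repeat (8) with $S'$ independent of $S$, with $\mathcal E$ the event (5), and with $t(R)$ the bound in (5). The empty overlap contributes at most one, so the first bound in Lemma 3 gives
$$
E[\mathcal L^\circ I_{\mathcal E}]\le1+2\sum_{s\ge1}(N^2\zeta q^{k/10})^s=1+o(1).
$$
Put $\tilde{\mathcal L}=\mathcal L^\circ\Pr[\mathcal E\mid h,\mathbf C]$. Under the product law, it has mean $\Pr[\mathcal E]\to1$ and second moment at most $E[\mathcal L^\circ I_{\mathcal E}]$. So $\tilde{\mathcal L}\to1$ in $L^2$. The nonnegative difference $\mathcal L^\circ-\tilde{\mathcal L}$ has mean $o(1)$, which proves (iii). ∎

### C.3 Proof of Theorem 3

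By A2, it suffices to treat an arbitrary deterministic sequence of query sites $o$ of abundance $a$, each at least $k$ sites from the ends of its string. Let $V$ be the window. Lemma 4 supplies the hypothesis of Lemma 6, with some $\eta<\log q$. Put $c=\eta/5$.

Complete $S$ with independent uniform letters outside the window. The result is within $o(1)$ in total variation of random strings. When it is repeat-free, define $h^*$ to agree with $h$, except that $h^*(X_\sigma)=B_\sigma$ for $\sigma\notin V$. Given the strings, $h^*$ is uniform, and $\mathbf C$ is their sketch under $h^*$. So running the estimator with $h^*$ reproduces the real experiment, up to $o(1)$.

The runs with $h^*$ and with $h$ agree unless the run with $h$ evaluates some $X_\sigma$ with $\sigma\notin V$. The evaluations in that run depend only on $(X_o,h,\mathbf C)$ and on internal randomness. There are two kinds of such sites.

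- A site on another string, or at distance at least $k$ from $o$, has at least $k/2$ letters outside the span of the window. These letters are independent of the evaluations. Some such site is hit with probability at most $Ne^{ck}q^{-k/2}\to0$.
- A site at distance $d\in(r,k)$ to the right of $o$ contains $\omega$. A hit places $\omega$ in a list of at most $ke^{ck}$ subwords of evaluated points. By Lemma 6(ii), this has probability at most $ke^{ck}e^{-\eta r/2}+o(1)\to0$. The left side is symmetric.

Hence the law of $\hat f$, given the query site $o$, is within $o(1)$ of its law under $\mathsf P$.

Under $\Pr_0$, use the same coupling with every site given an independent $B_\sigma$. A hit has probability at most $Ne^{ck}q^{-k}\to0$. So the law of $\hat f$ under $\Pr_0$ is within $o(1)$ of its law under $\mathsf Q$. Apply Lemma 6(i) to the test $I[\hat f\ne0]$. ∎

### C.4 Proof of Theorem 4(b)

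By compactness, the minimum of $\Phi$ over sets not containing $a$ exceeds $\Phi_*$. By continuity, some finite set $U_1$ has $\Phi(U_1)$ below that minimum. Among the subsets of $U_1$ that minimize $\Phi$, choose $U$ minimal under inclusion. Then $a\in U$, and $\Phi(U)<\Phi(T)$ for every $T\subsetneq U$.

An estimator with full access to $h$ can generate the strings with abundance outside $U$ by itself and add their sketch to its input. It therefore suffices to prove the claim for the strings with abundance in $U$. For these data the limiting measure is $\nu_U$.

Lemma 5 gives (5). It also gives $MD_a<\log q$ for $\nu_U$, so Lemma 4 applies. Take $\eta$ small enough for both lemmas, and fix any sequence of query sites $o$ of abundance $a$.

Runs through $o$ with $|R|\le k\log q/(5\eta)$ lie in a run of $O(k)=o(\sqrt J)$ sites, and Lemma 4 controls them. For longer runs, (5) gives $\iota(R)\le(\log q-\eta/2)|R|$. Thus Lemma 6 holds with $V$ the set of all sites and with $\eta/2$ in place of $\eta$.

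Given the query site $o$, the law of $(X,h,\mathbf C)$ is within $o(1)$ of $\mathsf P$. By Lemma 6(iii), its law under $\Pr_0$ is within $o(1)$ of $\mathsf Q$. Lemma 6(i), applied to the test $I[\hat f\ne0]$, shows that $a$ is undetectable. ∎

## References

Arias-Castro, E., Candès, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. *Annals of Statistics* 36.

Beraha, M., Favaro, S. and Sesia, M. (2023a). Random measure priors in Bayesian recovery from sketches. arXiv:2303.15029.

Beraha, M., Favaro, S. and Sesia, M. (2023b). A smoothed-Bayesian approach to frequency recovery from sketched data. arXiv:2309.15408.

Berger, N. and Peres, Y. (2013). Detecting the trail of a random walker in a random scenery. *Electronic Journal of Probability* 18. arXiv:1210.0314.

Cai, D., Mitzenmacher, M. and Adams, R. P. (2018). A Bayesian nonparametric view on count-min sketch. *NeurIPS*.

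Chikhi, R. and Rizk, G. (2013). Space-efficient and exact de Bruijn graph representation based on a Bloom filter. *Algorithms for Molecular Biology* 8.

Cormode, G. and Muthukrishnan, S. (2005). An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms* 55.

Dolera, E., Favaro, S. and Peluchetti, S. (2023). Learning-augmented count-min sketches via Bayesian nonparametrics. *Journal of Machine Learning Research* 24.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58.

Levick, K. and Shomorony, I. (2023). Fundamental limits of multiple sequence reconstruction from substrings. arXiv:2305.05820.

Lu, Y., Montanari, A. and Prabhakar, B. (2007). Detailed network measurements using sparse graph counters: the theory. arXiv:0710.0658.

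Lyons, R., Pemantle, R. and Peres, Y. (1995). Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Annals of Probability* 23.

Motahari, A. S. and Khandani, A. K. (2011). To decode the interference or to consider it as noise. *IEEE Transactions on Information Theory* 57. arXiv:0711.3176.

Pandey, P., Bender, M. A., Johnson, R. and Patro, R. (2017). deBGR: an efficient and near-exact representation of the weighted de Bruijn graph. *Bioinformatics* 33.

Pellow, D., Filippova, D. and Kingsford, C. (2017). Improving Bloom filter performance on sequence data using $k$-mer Bloom filters. *Journal of Computational Biology* 24.

Robidou, L. and Peterlongo, P. (2023). fimpera: drastic improvement of approximate membership query data-structures with counts. *Bioinformatics* 39.

Ting, D. (2018). Count-min: optimal estimation and tight error bounds using empirical error distributions. *KDD*. arXiv:1811.04150.

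Zhang, Q., Pell, J., Canino-Koning, R., Howe, A. C. and Brown, C. T. (2014). These are not the $k$-mers you are looking for: efficient online $k$-mer counting using a probabilistic data structure. *PLoS ONE* 9. arXiv:1309.2975.
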